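# Contractive Graph Neural Networks Can Carry Signals at Linear Speed – Technical Report

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) can be made robust by requiring every layer to be contractive. The requirement concerns the whole layer, but it is usually enforced on the linear part alone. We ask whether this changes how far a network can communicate, and we show that it does. On regular graphs, GraphConv networks with contractive linear parts need depth of order $r^2$ to carry a signal over $r$ hops, whatever their width and 1-Lipschitz activations. In contrast, we construct ReLU GraphConv networks whose layers are contractive as a whole and which deliver a $1-\varepsilon$ fraction of the signal at depth $O(r+\log(1/\varepsilon))$. The construction applies to cycles, tori and all regular graphs of slow growth. Some restriction on the graph is necessary: on locally tree-like regular graphs of degree at least four, quadratic depth is needed even with arbitrary nonlinear updates.

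## 1 Introduction

A GNN should be insensitive to small perturbations of its input, and it should also let distant nodes influence each other. These goals compete. The sensitivity between two nodes is bounded in terms of powers of the adjacency matrix and the size of the weights [2, 3], and contractive layers have been linked to vanishing gradients [4]. Known remedies include antisymmetric continuous-time dynamics [5], unitary convolutions [6], and Schrödinger filters steered by location features [7]. Their guarantees rest on a differential equation or a matrix exponential. Indeed, a one-hop linear convolution that is orthogonal on all graphs cannot pass any messages [6].

For networks without a graph, the role of the activation in Lipschitz constraints is well studied [8–12]. For example, ReLU between matrices of norm at most one can require more depth than sorting activations or sandwich layers [12]. Such a gap is closed by changing the nonlinear block.

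Recently, Bechler-Speicher and Eliasof [1] called a layer *contractive* if the layer, activation included, does not increase distances. For the GraphConv layer $\sigma(XW_1+AXW_2)$ [13], they discard $\sigma$ in the first step of the proof, arrive at the condition $\|W_1\|+\|W_2\|\|A\|\le1$, and enforce it by clipping singular values. We ask what that first step costs: **can networks that satisfy their definition send a signal farther than networks with contractive linear parts?**

The table gives the optimal depth for carrying half of a signal over a large distance $r$ on regular graphs of fixed degree $d$. Layers are required to be contractive on all graphs of maximum degree at most $d$.

| | Cycles, tori, slow growth | Large girth, $d\ge4$ |
|---|---|---|
| Contractive linear parts | $\Theta(r^2)$ | $\Theta(r^2)$ |
| Contractive ReLU layers | $\Theta(r)$ | $\Theta(r^2)$ |

The main result is the linear entry (Theorem 3.6). To our knowledge, it is the first construction of contractive GraphConv networks that transmit over any distance on undirected graphs at linear depth with almost no loss. No change of activation closes this gap, because the quadratic lower bound allows an arbitrary 1-Lipschitz map at each node. The second row also reverses the behavior of random walks, which move slowly on a line and quickly on a tree.

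Our construction uses the activation pattern as a check. The input features propose a route, and each node tests the proposal against its neighbors. Where the test fails, linear dependencies among the neurons force some of them off, which keeps the layer contractive. Where it succeeds, the signal moves without loss.

## 2 Bounding the Range of Contractive GNNs

We first derive the two quadratic lower bounds. Both use exponential weights in the manner of Davies [14], and both have the form of the Carne–Varopoulos bound for random walks [15, 16].

**Notations.** Graphs are finite, simple and undirected, with adjacency matrix $A$. We fix $d\ge2$ and a connected $d$-regular graph $G=(V,E)$, with nodes $o,o'$ at distance $r\ge1$. For a feature matrix $X$, we write $X_u$ for the row of node $u$, $|X_u|$ for its Euclidean norm, and $\|X\|$ for the Frobenius norm. Weights and linear maps carry the operator norm. A *ReLU layer* is a map
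$$\Phi(X)=\sigma(XW_1+AXW_2),\qquad \sigma=\mathrm{ReLU},$$
without bias. Weights may be rectangular, since padding with zeros makes them square. Constants $C_d$ depend only on $d$.

**Definition 2.1 (Contractivity and gain).** A layer $\Phi$ is *contractive* if $\|\Phi(X)-\Phi(X^*)\|\le\|X-X^*\|$ for all $X,X^*$ on every graph of maximum degree at most $d$. The *gain* of a network $F$ on $G$ is
$$\operatorname{gain}(F)=\sup\frac{|F(X)_{o'}-F(X^*)_{o'}|}{\|X-X^*\|},$$
where $X\ne X^*$ differ only at $o$.

This is the definition of [1], imposed on all graphs with the given degree bound. A network of contractive layers has gain at most $1$, and gain $0$ if its depth is below $r$.

**Contractive linear parts.** Diagonalizing $A$ shows that $X\mapsto XW_1+AXW_2$ has norm $\max_\lambda\|W_1+\lambda W_2\|$, taken over the eigenvalues of $A$. By convexity, it is contractive exactly when
$$\|W_1+dW_2\|\le1\quad\text{and}\quad\|W_1-dW_2\|\le1.\tag{1}$$
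Contractivity on a single bipartite $d$-regular graph, such as an even cycle or torus, already forces (1). The condition of [1] on $G$ also implies (1).

**Proposition 2.2 (Contractive linear parts are diffusive).** *Let $F$ have $L$ layers, each a linear map satisfying (1) followed by an arbitrary 1-Lipschitz map at each node. Then*
$$\operatorname{gain}(F)\le\exp\big(-(r-1)^2/(2L)\big).$$

*Proof.* Let $z$ and $z'$ be the differences of two trajectories before and after a layer. For $u\sim v$, put $m_{uv}=z_uW_1+d\,z_vW_2$, so that $|z'_u|\le|\frac1d\sum_{v\sim u}m_{uv}|$. Since $m_{uv}\pm m_{vu}=(z_u\pm z_v)(W_1\pm dW_2)$, the parallelogram law gives
$$|m_{uv}|^2+|m_{vu}|^2\le|z_u|^2+|z_v|^2.\tag{2}$$

Let $\theta\ge0$, $\phi_u=\operatorname{dist}(o,u)$, $\omega_{uv}=e^{\theta(\phi_u+\phi_v)}$ and $w_u=\frac1d\sum_{v\sim u}\omega_{uv}$. For numbers in $[e^{-\theta},e^\theta]$, their mean and the mean of their reciprocals add up to at most $2\cosh\theta$. The product of these means is thus at most $\cosh^2\theta$ (Kantorovich's inequality). Together with Cauchy–Schwarz, this gives
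$$w_u|z'_u|^2\le w_u\Big(\frac1d\sum_{v\sim u}\omega_{uv}^{-1}\Big)\Big(\frac1d\sum_{v\sim u}\omega_{uv}|m_{uv}|^2\Big)\le\frac{\cosh^2\theta}{d}\sum_{v\sim u}\omega_{uv}|m_{uv}|^2.$$
Summing over $u$ and using (2), we get $\sum_uw_u|z'_u|^2\le\cosh^2\theta\sum_uw_u|z_u|^2$.

Now $w_o=e^\theta$ and $w_{o'}\ge e^{\theta(2r-1)}$, so the gain is at most $e^{-\theta(r-1)}\cosh^L\theta$. Use $\cosh\theta\le e^{\theta^2/2}$ and take $\theta=(r-1)/L$. ∎

**Tree-like graphs.** Here a similar bound follows from Definition 2.1 alone. A node sees only the sum of its neighbors' features, so one neighbor can disguise all the others.

**Theorem 2.3 (All contractive updates are diffusive on trees).** *Let $d\ge4$ and let $G$ have girth greater than $2L+1$. Let $F$ consist of $L$ contractive layers of the form $\Phi(X)_u=g(X_u,(AX)_u)$, where $g$ is arbitrary and may depend on the layer. Then*
$$\operatorname{gain}(F)\le\exp\big(-r^2/(2300L)\big).$$

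*Proof.* We may assume $r\le L$. Contractivity on a single edge shows that $g$ is Lipschitz. Replace $g$ by $\mathbb E\,g(x+\eta\xi,\,y+\eta\sqrt d\,\xi')$, with independent standard Gaussians $\xi,\xi'$. On a $d$-regular graph, this averages $\Phi$ over Gaussian translations of $X$. Letting $\eta\to0$ at the end, we may therefore assume that $g$ is smooth and that $\Phi$ is contractive on all $d$-regular graphs. It then suffices to bound the block of the Jacobian of $F$ from $o$ to $o'$.

The derivative of a layer at $X$ has the form $z\mapsto(z_uW_{1,u}+(Az)_uW_{2,u})_u$, where the two matrices depend only on $(X_u,(AX)_u)$. A perturbation at $o$ stays in the ball of radius $L$, which induces a tree rooted at $o$. Write the compression of the derivative to this tree as $T=D+T_++T_-$. Here $D$ acts within nodes, $T_+$ from parents to children, and $T_-$ from children to parents. With $k=d-1$, we claim that
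$$\|D+\lambda(T_++T_-)\|\le1,\qquad\text{where }\lambda=\frac{k}{2\sqrt{k-1}}>1.06.\tag{3}$$

To prove this, we build another graph. Give each node $u$ of depth $j$ exactly $k(k-1)^{L-j}$ *ordinary* copies and $(k-2)(k-1)^{L-j}$ *hub* copies, all with feature $X_u$. Their total number is $m_j=2(k-1)^{L-j+1}$.

If $u$ has parent $w$, join each ordinary copy of $w$ to one copy of $u$, so that each ordinary copy of $u$ receives one edge and each hub receives $k$. Both sides count $k(k-1)^{L-j+1}$ edges, so this is possible.

An ordinary copy of depth less than $L$ now has degree $d$ and neighbor sum $(AX)_u$. Every other copy has degree less than $d$. Attach new leaves to it until its degree is $d$, with features that make its neighbor sum $(AX)_u$. Finally, make the graph $d$-regular by repeatedly doubling it and joining each node of degree less than $d$ to its twin. This adds no edges at the copies.

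The derivative $\tilde J$ of the layer on this graph has norm at most $1$. Let $S$ be the isometry that places $z_u/\sqrt{m_j}$ on each of the original $m_j$ copies of $u$, and zero elsewhere. Since $k(k-1)^{L-j+1}/\sqrt{m_jm_{j-1}}=\lambda$, we have $S^\top\tilde JS=D+\lambda(T_++T_-)$. This proves (3).

Let $\phi$ denote depth. Conjugating (3) by $e^{it\phi}$ and taking convex combinations gives $\|D+sT_++\bar sT_-\|\le1$ for all complex $|s|\le\lambda$. Put $a=0.06$ and $s=1+ae^{it}$. Averaging the squared norm over $t$ yields
$$\|Tz\|^2+a^2\|T_+z\|^2+a^2\|T_-z\|^2\le\|z\|^2.$$
For $0\le\theta\le1$, Cauchy–Schwarz now gives
$$\|e^{\theta\phi}Te^{-\theta\phi}\|=\|T+(e^\theta-1)T_++(e^{-\theta}-1)T_-\|\le\sqrt{1+4\theta^2/a^2}.$$
Hence the gain is at most $\exp(2L\theta^2/a^2-\theta r)$. Take $\theta=a^2r/(4L)$ and note that $8/a^2<2300$. ∎

## 3 Implementing Linear-Speed Propagation

We now construct networks that beat Proposition 2.2 on graphs of slow growth. We follow an infinitesimal perturbation $x$ through the layers and call $|x_u|^2$ its *mass* at $u$.

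**Definition 3.1 (One step).** For feature matrices $x,y$ on $G$, write $x\to y$ if $y$ is a limit of matrices of the form $\big(D\Phi(\bar X)[xP]\big)Q$. Here $\Phi$ is a contractive ReLU layer that is affine near $\bar X$, and $P,Q$ are matrices of norm at most $1$.

Steps can be rescaled, and they can be run in parallel on disjoint groups of channels. Also $x\to x$, by applying $\sigma$ at a positive point.

**Proposition 3.2 (Steps form a network).** *Suppose $x^{(0)}\to\dots\to x^{(L)}$, and let $\eta>0$. There are a network $F$ of $L$ contractive ReLU layers, an input $X$ near which $F$ is affine, and a matrix $Q$ with $\|Q\|\le1$, such that*
$$\big\|\big(DF(X)[(x^{(0)},0)]\big)Q-x^{(L)}\big\|\le\eta.$$

*Proof.* Choose $\Phi_l,\bar X_l,P_l,Q_l$ realizing step $l$ within $\eta/(2L)$, and put $Q_0=I$. For $\mu,\nu>0$ with $\mu^2+2\nu^2=1$, the map
$$(Y,U_l^+,U_l^-)\mapsto\Phi_l\big(\mu YQ_{l-1}P_l+\nu U_l^+-\nu U_l^-\big)$$
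is a contractive ReLU layer. Use it as layer $l$. The $U_l^\pm$ are extra input channels with positive entries, which the earlier layers carry along by $U\mapsto\sigma(U)$.

Set the first input block to zero, and choose the $U_l^\pm$ in order so that the argument of each $\Phi_l$ equals $\bar X_l$. The derivative, followed by $Q=Q_L$, is then $\mu^L$ times the composition of the chosen linear maps. All of these have norm at most $1$, so their errors add up to at most $\eta/2$. Take $\mu$ close to $1$. ∎

**Extracting a signal.** One step can put part of the mass into prescribed channels without losing the rest. We use concatenated ReLUs [17] with Gaussian weights, as in the arc-cosine kernel [18].

**Proposition 3.3 (Extraction).** *Let $p_1,\dots,p_m\ge0$ sum to $1$, and let $z\in\mathbb R^{V\times m}$ satisfy $z_{u,j}^2\le p_j|x_u|^2/\pi$. Then $x\to(z,w)$ for some $w$ with $|z_u|^2+|w_u|^2=|x_u|^2$ for all $u$.*

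*Proof.* Splitting $x$ isometrically into the blocks $\sqrt{p_j}\,x$ reduces the claim to $m=1$. After adding a zero channel to $x$, choose unit vectors $\bar X_u$ with $\langle\bar X_u,x_u\rangle=\sqrt\pi\,z_u$.

Let $W$ have $N$ independent standard Gaussian columns $g_i$. The layer
$$\Phi(X)=\big(\sigma(XW),\sigma(-XW)\big)/\|W\|$$
is contractive, and it is almost surely affine near $\bar X$. Put $y=D\Phi(\bar X)[x]$. By the law of large numbers, $WW^\top/N\to I$. Thus $|y_u|=|x_uW|/\|W\|$ tends to $|x_u|$, and
$$\frac{\langle y_u,\mathbf 1\rangle}{\sqrt{2N}}=\frac{\sum_i\operatorname{sgn}\langle g_i,\bar X_u\rangle\,\langle g_i,x_u\rangle}{\sqrt{2N}\,\|W\|}\longrightarrow\frac{\langle\bar X_u,x_u\rangle}{\sqrt\pi}=z_u.$$
Let $Q$ keep this coordinate and map the span of the $|V|$ orthogonal remainders isometrically into $\mathbb R^{|V|}$. A convergent subsequence defines $w$. ∎

**Switching between quadratic forms.** Let $\Omega_1,\dots,\Omega_m\subset\mathbb R^{2K}$ be disjoint sets, where $\Omega_s=\{\ell_{s1}>0,\dots,\ell_{sn}>0\}$ for linear forms $\ell_{sj}$. Control features $c$ with $K$ channels give node $u$ the *label* $s(u)=s$ if $(c_u,(Ac)_u)\in\Omega_s$. If there is no such $s$, then $u$ is *unlabeled* and $s(u)=0$. Fix $\tau>0$, and for features $z$ with $K$ channels put $\zeta_u=(z_u,\tau(Az)_u)$.

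**Proposition 3.4 (Switching).** *Let $\delta=1/(2mn+1)$ and $M_0=(1-\delta)I$. Let $M_1,\dots,M_m$ be quadratic forms on $\mathbb R^{2K}$ with $\|M_s-I\|\le\delta$. Suppose that*
$$\sum_uM_{s(u)}(\zeta_u)\le\|z\|^2\tag{4}$$
*for all $c,z$ on all graphs of maximum degree at most $d$. Then for all $c,z$ on $G$, we have $z\to y$ for some $y$ with $|y_u|^2=M_{s(u)}(\zeta_u)$.*

*Proof.* Since $0\preceq M_s-M_0\preceq2\delta I$, there are linear forms $f_{si}$ and $g_j$ with
$$M_s-M_0=\sum_if_{si}^2,\qquad M_0-n\sum_{s\ge1}(M_s-M_0)=\sum_jg_j^2.$$
The layer takes as input $z$, $c$, and one more channel $t_{si}$ or $t_j$ for each of these forms. Fix $\eta>0$. At node $u$ it has the pre-activations $g_j(\zeta_u)+\eta t_{j,u}$ and, for each pair $(s,i)$, a group of $n+1$ pre-activations
$$w:=f_{si}(\zeta_u)+\eta t_{si,u},\qquad\eta\ell_{s1}-w,\quad\dots,\quad\eta\ell_{sn}-w.$$
The forms $\ell_{sj}$ are evaluated at $(c_u,(Ac)_u)$. If all members of a group are positive, then all $\ell_{sj}$ are positive, so $s(u)=s$.

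Consider an input at which no pre-activation vanishes, and let $J$ be the derivative in the $z$ channels. Counting active neurons, for any direction $z$ we get
$$|(Jz)_u|^2\le\sum_jg_j(\zeta_u)^2+\sum_{s,i}\big(n+\mathbb 1[s(u)=s]\big)f_{si}(\zeta_u)^2=M_{s(u)}(\zeta_u).\tag{5}$$
Hence $\|J\|\le1$ by (4). The derivative in the other channels has norm at most $C\eta$, with $C$ independent of $\eta$, the input and the graph. The excluded inputs lie in finitely many hyperplanes, so dividing the weights by $1+C\eta$ gives a contractive layer.

Now take the input with zero $z$ channels, the given $c$, and $t_{j,u}=1$. Choose $0<t_{si,u}<\min_j\ell_{sj}$ if $s(u)=s$, and $t_{si,u}<\min(0,\min_j\ell_{sj})$ otherwise. Then (5) is an equality, and $J$ does not depend on $\eta$. Let $\eta\to0$. ∎

**Moving mass without loss.** Put $\kappa=1-\frac1{4d}$. The next proposition is the core of the construction. It combines a locally checkable labeling [19] with the classical ground-state representation of a Schrödinger operator as a sum of squares.

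**Proposition 3.5 (A lossless step).** *There are $K$ and $b\in(0,1)$, depending only on $d$, with the following property. Let $p\in V$ and $h_u=\kappa^{\operatorname{dist}(p,u)}$. Let $\omega_{uv}=-\omega_{vu}\in\{\pm1\}$ be an orientation of $G$. Then there is a coloring $k:V\to[K]$ such that the features $z_u=h_ue_{k(u)}$ satisfy $z\to y$, where*
$$|y_u|^2=h_u^2+b\sum_{v\sim u}\omega_{uv}h_uh_v.$$

*Proof.* *Colors and labels.* A color is a triple $k=(\chi,j,O)$ with $\chi\in[d^2+1]$, $j\in\mathbb Z_3$ and $O\subseteq[d^2+1]$. Let $K$ be the number of colors. For a second color $k'=(\chi',j',O')$, let $i\in\{-1,0,1\}$ be congruent to $j'-j$, and put
$$\lambda_{kk'}=\kappa^i,\qquad B_{kk'}=\mathbb 1[\chi'\in O]-\mathbb 1[\chi\in O'].$$
Then $\lambda_{kk'}\lambda_{k'k}=1$, and $B$ is antisymmetric.

A label is a pair $s=(k,N)$, where $k$ is a color and $N$ is a set of $d$ colors. The set $\Omega_s$ is given by $n=2K$ inequalities: $c_u$ is positive at $k$ and negative elsewhere, and $(Ac)_u$ is positive on $N$ and negative elsewhere. We say that a node with this label has color $k$.

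*The forms.* Put $\nu_s=\sum_{k'\in N}\lambda_{kk'}e_{k'}$, $D_s=\langle\mathbf 1,\nu_s\rangle$ and $a_u=\langle\mathbf 1,z_u\rangle$. Define
$$\begin{aligned}M_s(\zeta_u)={}&|z_u|^2+\tau^2\langle z_u,B(Az)_u\rangle-\tau|z_u-a_ue_k|^2\\&-\tau^{3/2}a_u\big(D_sa_u-(Aa)_u\big)+\tau^2|(Az)_u-a_u\nu_s|^2,\\M_*(\zeta_u)={}&|z_u|^2+\tau^2\langle z_u,B(Az)_u\rangle-\tau|z_u|^2+\tau^2|(Az)_u|^2.\end{aligned}$$
As forms in $\zeta_u=(z_u,\tau(Az)_u)$, all of these equal $I+O(\tau^{1/2})$. For small $\tau$, we therefore have $\|M_s-I\|\le\delta$ and $M_0\preceq M_*$.

*Contractivity.* We verify (4) for arbitrary $c,z$ on any graph of maximum degree at most $d$. Let $\Lambda$ be the set of labeled nodes, and let $\partial\subseteq\Lambda$ consist of those with an unlabeled neighbor. Write $k(u)$ for the color of $u\in\Lambda$, and $\lambda_{uv}$ for $\lambda_{k(u)k(v)}$. The terms containing $B$ sum to zero by antisymmetry, so
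$$\sum_uM_{s(u)}(\zeta_u)\le\|z\|^2-\tau\mathcal P-\tau^{3/2}\mathcal S+\tau^2\mathcal R,\tag{6}$$
where
$$\begin{aligned}\mathcal P&=\sum_{u\in\Lambda}|z_u-a_ue_{k(u)}|^2+\sum_{u\notin\Lambda}|z_u|^2,\\\mathcal S&=\sum_{u\in\Lambda}a_u\big(D_{s(u)}a_u-(Aa)_u\big),\\\mathcal R&=\sum_{u\in\Lambda}|(Az)_u-a_u\nu_{s(u)}|^2+\sum_{u\notin\Lambda}|(Az)_u|^2.\end{aligned}$$

Let $u\in\Lambda\setminus\partial$ have label $(k,N)$. For each $k'\in N$, some neighbor has a positive control at $k'$, and hence has color $k'$. Since there are at most $d$ neighbors, their colors list $N$ exactly once. Thus $\nu_{s(u)}=\sum_{v\sim u}\lambda_{uv}e_{k(v)}$ and $D_{s(u)}=\sum_{v\sim u}\lambda_{uv}$.

A node $u\in\partial$ may have a label that misdescribes its neighbors. However, at most $d-1$ of them are labeled, so
$$D_{s(u)}-\sum_{v\sim u,\ v\in\Lambda}\lambda_{uv}\ge d\kappa-\frac{d-1}{\kappa}\ge\frac12.$$

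On edges inside $\Lambda$, use the identity $\lambda_{uv}a_u^2+\lambda_{vu}a_v^2-2a_ua_v=\lambda_{vu}(a_v-\lambda_{uv}a_u)^2$. On edges from $u\in\partial$ to $v\notin\Lambda$, use $|a_ua_v|\le a_u^2/(4d)+dK|z_v|^2$. We obtain
$$\mathcal S\ge\mathcal E-d^2K\,\mathcal P,\qquad\mathcal E:=\sum_{\text{edges }uv\text{ in }\Lambda}\lambda_{vu}(a_v-\lambda_{uv}a_u)^2+\frac14\sum_{u\in\partial}a_u^2.\tag{7}$$

Next we bound $\mathcal R$. Call the quantities that are squared in $\mathcal P$ and $\mathcal E$ *defects*. The vector that is squared in $\mathcal R$ at $u$ is a combination of defects at or next to $u$, with coefficients bounded in terms of $d$:

- If $u\in\Lambda\setminus\partial$, it equals $\sum_{v\sim u}\big[(z_v-a_ve_{k(v)})+(a_v-\lambda_{uv}a_u)e_{k(v)}\big]$.
- If $u\in\partial$, then $a_u$ is a defect, as is $z_v$ for each unlabeled neighbor. A labeled neighbor has $z_v=(z_v-a_ve_{k(v)})+(a_v-\lambda_{uv}a_u)e_{k(v)}+\lambda_{uv}a_ue_{k(v)}$.
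- If $u\notin\Lambda$, each neighbor $v$ is unlabeled or lies in $\partial$. In the first case $z_v$ is a defect. In the second, both $z_v-a_ve_{k(v)}$ and $a_v$ are defects.

Since degrees are bounded, it follows that
$$\mathcal R\le C_d(\mathcal P+\mathcal E).\tag{8}$$
By (6)–(8), inequality (4) holds once $\tau$ is small in terms of $d$. Fix such a $\tau$ and set $b=\tau^2$.

*No loss on $G$.* Greedily choose $\chi:V\to[d^2+1]$ so that distinct nodes within distance two get different values. Put
$$k(u)=\big(\chi(u),\ \operatorname{dist}(p,u)\bmod3,\ \{\chi(v):v\sim u,\ \omega_{uv}=1\}\big).$$
On every edge, $\lambda_{uv}=h_v/h_u$ and $B_{k(u)k(v)}=\omega_{uv}$. The controls $c_u=(d+1)e_{k(u)}-\mathbf 1$ give each node the label $(k(u),\{k(v):v\sim u\})$.

For $z_u=h_ue_{k(u)}$, the last three terms of $M_{s(u)}$ vanish. The first two equal $h_u^2+b\sum_{v\sim u}\omega_{uv}h_uh_v$. Proposition 3.4 completes the proof. ∎

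**Linear speed.** We measure the growth of $G$ by
$$\Gamma=\max_{p\in V}\sum_{u\in V}\kappa^{2\operatorname{dist}(p,u)}.$$
This is bounded independently of $|V|$ on cycles and on tori of fixed dimension. More generally, it is bounded on every family of $d$-regular graphs whose balls satisfy a common subexponential bound.

**Theorem 3.6 (Contractive GraphConv at linear depth).** *For every $\varepsilon\in(0,1)$, there is a network of at most*
$$C_d\,\Gamma\,\big(r+\log(1/\varepsilon)\big)$$
*contractive ReLU layers whose gain is at least $1-\varepsilon$.*

*Proof.* Let $\rho_p$ be the probability vector proportional to $h^2=\kappa^{2\operatorname{dist}(p,\cdot)}$, and put $\bar\rho_p(uv)=\max(\rho_p(u),\rho_p(v))$. A *flow* is an antisymmetric function $f$ on the edges, with net inflow $(\nabla f)_u=\sum_{v\sim u}f_{uv}$. Put $\beta=b\kappa/(\pi K)$. We first show that the following *move* is possible.

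> If $x$ has mass $\rho\ge\alpha\rho_p$, where $\alpha>0$, and $|f|\le\alpha\beta\bar\rho_p$, then two steps lead from $x$ to features of mass $\rho+\nabla f$.

Define $\alpha'$ by $\alpha\rho_p=\pi K\alpha'h^2$. Since $h_uh_v\ge\kappa\max(h_u^2,h_v^2)$ on edges, we have $|f_{uv}|\le b\alpha'h_uh_v$. A cube is the convex hull of its vertices, so
$$f_{uv}=b\alpha'h_uh_v\sum_jp_j\omega^j_{uv}$$
for a probability vector $(p_j)$ and orientations $\omega^j$.

Let $z^j$ be the features that Proposition 3.5 assigns to $\omega^j$. In the first step, extract all the blocks $\sqrt{p_j\alpha'}\,z^j$ by Proposition 3.3, giving weight $p_j/K$ to each channel of block $j$. In the second step, apply Proposition 3.5 to each block and leave the remainder unchanged. The mass changes by exactly $\nabla f$.

Let $f^p$ send mass $\rho_p(w)$ from $p$ to each node $w$ along a breadth-first tree. Then $\nabla f^p=\rho_p-\mathbf 1_p$, where $\mathbf 1_p$ is the indicator of $p$. The tree edge entering $u$ carries at most $\rho_p(u)\sum_w\kappa^{2\operatorname{dist}(u,w)}$. Hence $|f^p|\le\Gamma\bar\rho_p$.

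Put $\rho_p^t=(1-t)\mathbf 1_p+t\rho_p$ and $t_0=\varepsilon^2/8$. We start from the scalar features $x^{(0)}=\sqrt{\rho_o^{t_0}}$ and proceed in three stages.

1. *Spreading.* The flow $(t'-t)f^o$ moves $\rho_o^t$ to $\rho_o^{t'}$ whenever $|t'-t|\le\beta t/\Gamma$. So at most $C_d\Gamma\log(1/t_0)$ moves lead to $\rho_o^1=\rho_o$.

2. *Traveling.* Let $p\sim q$. Then $\rho_q/\rho_p\in[\kappa^4,\kappa^{-4}]\subset[\frac12,2]$. Let $f$ be $f^q-f^p$ plus a unit flow along the edge from $p$ to $q$. We have $\nabla f=\rho_q-\rho_p$, and $|f|\le4\Gamma\bar\rho_p$ because $1\le\Gamma\rho_p(p)$. Every mixture of $\rho_p$ and $\rho_q$ is at least $\rho_p/2$, so $\lceil8\Gamma/\beta\rceil$ equal moves lead from $\rho_p$ to $\rho_q$. Repeat this along a shortest path from $o$ to $o'$.

3. *Collecting.* As in the first stage, but with $t$ decreasing, at most $C_d\Gamma\log(1/t_0)$ moves lead from $\rho_{o'}$ to $\rho_{o'}^{t_0}$.

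The total number $L$ of steps satisfies the stated bound. Moreover, $\|x^{(0)}-\mathbf 1_o\|\le\sqrt{2t_0}=\varepsilon/2$ and $|x^{(L)}_{o'}|\ge1-t_0$.

Apply Proposition 3.2 with $\eta=\varepsilon/4$. Since $\|DF(X)\|\le1$, the perturbation $(\mathbf 1_o,0)$ produces at $o'$ a response of norm at least $1-t_0-\varepsilon/2-\varepsilon/4\ge1-\varepsilon$. ∎

The network is positively homogeneous. Scaling up $X$ therefore makes its response exactly linear on any prescribed bounded range of perturbations. Parallel copies of it carry vector-valued signals.

**Quadratic depth on every graph.** It remains to check that the bounds of Section 2 have the right order. The argument is a version of the quantum Zeno effect [20]. Identify two channels with $\mathbb C$, let $\alpha=\pi/(2m)$, and put
$$T=\gamma\,(\cos\alpha\,I+i\sin\alpha\,A),\qquad\gamma=(\cos^2\alpha+d^2\sin^2\alpha)^{-1/2}.$$
For $\mu^2+\nu^2=1$, the layer $(X,U)\mapsto\sigma(\mu TX+\nu U)$ satisfies (1). Take $X=0$, and take $U$ positive on the ends of an edge and negative elsewhere. Letting $\mu\to1$ gives a step that applies $T$ and then erases all other nodes.

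After $m$ such steps, a signal at one end of the edge has moved to the other end and been multiplied by $i\gamma^m$. The construction in Proposition 3.2 preserves (1). With $L=mr$ layers, we thus obtain gain arbitrarily close to
$$\gamma^L\ge(1+d^2\alpha^2)^{-L/2}\ge\exp\big(-\pi^2d^2r^2/(8L)\big).$$
This completes the table in Section 1.

## 4 Summary

Including the activation in the definition of contractivity reduces the depth needed for long-range communication from quadratic to linear on regular graphs of slow growth. On tree-like regular graphs of degree at least four, the depth remains quadratic. Our construction is an existence result: its constants and width are large, it depends on the graph and the two nodes, and it reads its route from auxiliary input features. Both lower bounds allow the same resources. We leave open the case of tree-like cubic graphs, and whether linear speed is possible at bounded width.
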